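# SPURIOUS SOLUTIONS OF ℓ₀-NORM BLIND EXTRACTION WHEN THE DOUBLING OF SPARSITIES IS RELAXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duarte et al. showed that ℓ₀-norm minimization extracts the sparsest of $N_s$ statistically dependent sources from noiseless mixtures if their numbers of non-zero samples, $k_1\le\dots\le k_{N_s}$, roughly double from one source to the next. We determine what is lost when this requirement is relaxed.

Suppose that the sources are linearly independent and that $k_j\ge 2^{j-i}k_i/C$ for all $i<j$, with $C>1$ fixed. In the worst case, the largest subspace of outputs at least as sparse as the target has dimension $(c+o(1))N_s$. We compute $c$ exactly. It is a devil's staircase in $C$, and it already equals $1/7$ at $C=1.01$.

In the same class, with $N_d$ samples, the ℓ₀-norm can have $N_d^{\Theta(\log N_d)}$ global minimizers. Under the randomized exponential time hypothesis, even a unique minimizer cannot be found in time $N_d^{o(\log N_d)}$. For $C=1$, polynomial time suffices.

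***Index Terms***— Blind source extraction, dependent sources, ℓ₀-norm, lower bounds.

## 1. INTRODUCTION

Blind source extraction (BSE) seeks one signal among several that are observed only through their mixtures [1]. When the sources are dependent, sparsity can take over the role of independence. Let $k_1\le\dots\le k_{N_s}$ be the ℓ₀-norms of the sources. Duarte, Suyama, Attux, Romano and Jutten [2] showed that the first source is, up to scale, the only sparsest output if

$$k_j>2k_1+\sum_{i=2}^{j-1}k_i,\qquad j=2,\dots,N_s. \tag{1}$$

The slowest growth allowed by (1) is a doubling at each step.

Later work gave a necessary and sufficient condition for the ℓ₀-norm to be a contrast, also covering convolutive mixtures [3], and deterministic conditions for identifying the whole mixing matrix [4]. These results concern uniqueness. They do not measure the ambiguity that the numbers $k_i$ leave when (1) fails. On the computational side, finding a sparsest vector in a subspace is NP-hard [5]. It is tractable when less than a fraction $1/N_s$ of the entries are non-zero and the samples are otherwise in general position [6], but dependent sources need not be in general position.

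Here we ask whether the doubling can be weakened if one accepts a few spurious solutions, or if uniqueness is granted and only an efficient algorithm is wanted. Both answers are negative in the worst case, the second under the randomized exponential time hypothesis. We first bound the spurious solutions from above for all values of the $k_i$, and from below whenever $k_2\ge k_1+N_s$. We then find the exact asymptotic dimension of the ambiguity when doubling holds up to a factor $C>1$. We also find it for some ranges of other growth ratios. To our knowledge, these are the first such bounds.

Several tools are borrowed. The elimination in Theorem 2 is Karger's random contraction [7], in a form also used in list decoding [8]. The supports bounded there are generalized Hamming weights [9]. Theorem 4 uses the modified moment curve of [10] and a splitting argument as in [11]. The staircase function itself is known as the rotation number of contracted rotations [12]. What is new is its role in BSE.

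Section 2 sets up the problem and Section 3 proves the bounds. Section 4 evaluates them in examples, and Section 5 closes the paper.

## 2. PRELIMINARY OBSERVATIONS

The sources $\mathbf s_1,\dots,\mathbf s_{N_s}\in\mathbb R^{N_d}$, with $N_s\ge2$, are the rows of $\mathbf S$. We observe $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible. The sources are always assumed linearly independent, since otherwise some non-zero extracting vector gives the null signal. Their *profile* is the non-decreasing sequence $k_i=\|\mathbf s_i\|_0$.

An *output* is a vector in the row space $\mathcal Y$ of $\mathbf X$. Every basis of $\mathcal Y$ is a set of sources that explains $\mathbf X$. Minimizers are taken among non-zero outputs and counted up to scale.

A non-zero output $\mathbf y$ is *minimal* if its multiples are the only outputs supported within its support. Every global minimizer of the ℓ₀-norm is minimal, because any other such output could be used to cancel one of its entries.

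The *support* of a subspace is the union of the supports of its vectors. A dense set of these vectors has exactly that support. The *ambiguity* of $\mathbf S$ is the largest dimension of a subspace of outputs that all satisfy $\|\mathbf y\|_0\le k_1$. It equals one under (1).

**Parameters of a profile.** Cut the profile into *runs* from left to right, opening a new run at $j$ whenever $k_j$ is at most the sum of the current run. Let $R$ be the number of runs. Condition (1) implies $R=1$. A *chain* is a sequence of indices $p_1<\dots<p_r$ such that

$$k_{p_{a+1}}\le\sum_{p_a\le i<p_{a+1}}k_i,\qquad 1\le a<r. \tag{2}$$

The first indices of the runs form a chain, and consecutive elements of any chain lie in different runs. Thus $R$ is also the length of a longest chain.

We further define

$$e_d=\min_{|J|=d}\ \max_{j\in J}\Big(k_j-\sum_{i<j,\ i\notin J}k_i\Big),\qquad D=\max\{d:\ e_d\le k_1\}, \tag{3}$$

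where $J\subseteq\{1,\dots,N_s\}$.

A greedy rule computes $D$, and we state it in the generality needed later. Given $0<u_1\le\dots\le u_{N_s}$ and $C\ge1$, call $J$ *covered* if

$$u_j\le C\Big(u_1+\sum_{i<j,\ i\notin J}u_i\Big)\quad\text{for all }j\in J.$$

For $u_i=k_i$ and $C=1$, the largest covered sets have size $D$. The *scan* starts from $U=u_1$ and visits $j=1,\dots,N_s$. It accepts $j$ if $u_j\le CU$. Otherwise, it rejects $j$ and adds $u_j$ to $U$.

**Lemma 1.** *(i) The accepted indices form a largest covered set. (ii) $e_{d+1}\ge e_d+k_1$. (iii) $R\le D\le 2R-1$.*

**Proof.** (i) The accepted set is covered by construction. Let $g_1<g_2<\cdots$ be the rejected indices, and let $b_1<b_2<\cdots$ be the indices outside some covered set $J$. We show by induction that whenever $g_a$ exists, so does $b_a$, and $b_a\le g_a$. At a first failure we would have $g_a\in J$ and

$$u_{g_a}\le C\Big(u_1+\sum_{l<a}u_{b_l}\Big)\le C\Big(u_1+\sum_{l<a}u_{g_l}\Big).$$

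The scan would then have accepted $g_a$, a contradiction.

(ii) Deleting the smallest element of $J$ lowers each remaining term of the maximum in (3) by at least $k_1$.

(iii) By induction on (2), the first indices of the runs form a covered set. Hence $R\le D$.

Now run the scan with $u_i=k_i$ and $C=1$. Just after a rejection at $i$ we have $U<2k_i$, so $U\le2k_j$ whenever an index $j$ is reached. If $j<j'<j''$ are accepted, then

$$k_{j''}\le 2k_j+\sum_{j<i<j'',\ i\ne j'}k_i\le\sum_{j\le i<j''}k_i.$$

These three indices therefore cannot lie in one run. Moreover, index 1 is accepted, and every accepted $j>1$ satisfies $k_j\le\sum_{i<j}k_i$. So the first run contains only one accepted index, and $D\le2R-1$. □

## 3. COUNTING THE SPURIOUS SOLUTIONS

We begin by showing that a profile with $R$ runs leaves room for an arbitrary extraction problem of dimension $R$. Short vectors are padded with zeros.

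**Lemma 2 (Embedding).** *Consider a profile with $k_2\ge k_1+N_s$. Let $1\le r\le R$ and $k_1\le m\le k_2$, and let $\mathcal W$ be an $r$-dimensional space with support $\{1,\dots,m\}$. For $N_d=k_{N_s}$, there is an $N_s$-dimensional space $\mathcal Y\supseteq\mathcal W$ in $\mathbb R^{N_d}$ such that:*

1. *every vector of $\mathcal Y\setminus\mathcal W$ has more than $k_1$ non-zero entries;*
2. *every $\mathbf y\in\mathcal W$ with $\|\mathbf y\|_0=k_1$ is the first vector of a basis of $\mathcal Y$ with the given profile.*

**Proof.** Take a chain $1=p_1<\dots<p_r$, and call the other indices *free*. Put $M_1=m$ and $M_a=k_{p_a}$ for $a\ge2$. By (2),

$$M_a\le M_{a+1}\le M_a+\sum_{p_a<i<p_{a+1}}k_i.$$

For $p_a<i<p_{a+1}$, we can thus choose sets $T_i\subseteq\{1,\dots,M_{a+1}\}$ of size $k_i$ that together contain $\{M_a+1,\dots,M_{a+1}\}$. For $i>p_r$, let $T_i=\{1,\dots,k_i\}$.

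For each free $i$, let $\mathbf s_i$ vanish outside $T_i$. Draw its other entries independently and uniformly from $\{1,\dots,H\}$, where $H=10N_sN_d^{N_s}$. For any $i$, let $\mathcal Y_i$ be the span of $\mathcal W$ and the free vectors with index below $i$.

If $i$ is free, then $\dim\mathcal Y_i<N_s$. For a set $Z\subseteq T_i$ of size $N_s$, the restriction of $\mathcal Y_i$ to $Z$ is therefore a proper subspace of $\mathbb R^Z$. It contains the restriction of $\mathbf s_i$ with probability at most $1/H$. With probability at least $9/10$, this happens for no pair $(i,Z)$.

Fix such an outcome. Every vector in $\mathbf s_i+\mathcal Y_i$ has at most $N_s-1$ zeros in $T_i$, and hence at least $k_2-N_s+1>k_1$ non-zero entries. The span $\mathcal Y$ of $\mathcal W$ and all free vectors thus has dimension $N_s$ and satisfies property 1.

For property 2, extend $\mathbf s_1=\mathbf y$ to a basis $\mathbf y,\mathbf y_2,\dots,\mathbf y_r$ of $\mathcal W$. Adding the free vectors gives a basis of $\mathcal Y$. For $a\ge2$, the space $\mathcal Y_{p_a}$ contains $\mathbf y_a$ and has support $\{1,\dots,k_{p_a}\}$. It therefore contains a vector $\mathbf s_{p_a}$ of ℓ₀-norm $k_{p_a}$ arbitrarily close to $\mathbf y_a$. Sufficiently small perturbations of a basis leave it a basis. □

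**Theorem 1 (Lower bound).** *Consider any profile with $k_2\ge k_1+N_s$, and let $N_d=k_{N_s}$.*

*(a) If $k_1\ge R$, some sources with this profile have ambiguity at least $R$.*

*(b) For some sources with this profile, the ℓ₀-norm has exactly $\binom{k_1+R-1}{R-1}$ global minimizers. Each is the sparsest source in a factorization of the same $\mathbf X$ with the same profile.*

**Proof.** Apply Lemma 2 with $\mathcal W$ consisting of the polynomials of degree below $R$, evaluated at $1,\dots,m$.

For (a), take $m=k_1$ and let $\mathbf y$ be the all-ones vector of length $m$.

For (b), take $m=k_1+R-1$. A non-zero polynomial has at most $R-1$ roots, so the least ℓ₀-norm in $\mathcal W$ is $k_1$. Each choice of $R-1$ roots among the $m$ points gives one minimizer. Properties 1 and 2 complete the proof. □

Part (b) constrains every BSE method. Even given the exact profile, a list that is guaranteed to contain the sparsest source must include all these signals.

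For the upper bound, consider the following *random elimination*. Start from $\mathcal V=\mathcal Y$. While $\dim\mathcal V\ge2$, draw a sample $n$ uniformly from the support of $\mathcal V$, and replace $\mathcal V$ by $\{\mathbf y\in\mathcal V:y(n)=0\}$. Return the remaining line. This procedure is blind and takes $O(N_s^2N_d)$ arithmetic operations.

**Theorem 2 (Upper bound).** *For any sources, the ambiguity is at most $D$. Moreover, let*

$$L=K\binom{k_1+D-1}{D-1},\qquad K=\prod_{d=D+1}^{N_s}\frac{e_d}{e_d-k_1}.$$

*Then $K\le N_s(k_1+1)$, and random elimination returns each minimal output with $\|\mathbf y\|_0\le k_1$ with probability at least $1/L$. In particular, there are at most $L$ such outputs.*

**Proof.** Let $\mathcal V$ be a $d$-dimensional space of outputs. Express it in the basis of sources and take a reduced echelon form, choosing pivots from the right. This gives a set $J$ of $d$ indices such that, for each $j\in J$, the space $\mathcal V$ contains a vector

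$$\mathbf s_j+\sum_{i<j,\ i\notin J}g_{ji}\,\mathbf s_i.$$

By the triangle inequality for the ℓ₀-norm and (3),

$$|\operatorname{supp}\mathcal V|\ge e_d. \tag{4}$$

Hence the ambiguity is at most $D$.

Now fix a minimal output $\mathbf y$ with $\|\mathbf y\|_0=w\le k_1$. If $\mathbf y\in\mathcal V$ and $\dim\mathcal V=d$, then $\mathbf y$ survives the next step with probability $1-w/|\operatorname{supp}\mathcal V|$.

For $d>D$, this probability is at least $1-k_1/e_d$, by (4).

For $2\le d\le D$, restrict $\mathcal V$ to the samples outside the support of $\mathbf y$. By minimality, this restriction has a one-dimensional kernel. Thus $|\operatorname{supp}\mathcal V|\ge w+d-1$, and the survival probability is at least $(d-1)/(k_1+d-1)$.

The product of these bounds is $1/L$. Finally, the first factor of $K$ is at most $k_1+1$, since $e_{D+1}\ge k_1+1$. Lemma 1(ii) gives $e_{D+l}>lk_1$, so the $l$-th factor is at most $l/(l-1)$ for $l\ge2$. Therefore $K\le N_s(k_1+1)$. □

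When $R=D$, the count in Theorem 1(b) is optimal up to the factor $K$, which does not change if the profile is rescaled. When $R=1$, and in particular under (1), we have $L\le N_s(k_1+1)$. Repeating the elimination and keeping the sparsest result then minimizes the ℓ₀-norm in polynomial time with high probability.

### 3.1. Application to approximate geometric growth

For $\rho>1$ and $C\ge1$, consider the profiles that satisfy

$$k_j\ge\frac{\rho^{\,j-i}}{C}\,k_i\qquad\text{for all }i<j. \tag{5}$$

The case $\rho=2$, $C=1$, together with $k_2>2k_1$, implies (1). More generally, if $\rho\ge1+C$, summing (5) gives $\sum_{i<j}k_i<k_j$, so $R=1$. We therefore assume $\rho<1+C$ and set

$$h=\frac1{\rho-1}-\frac1C>0,\qquad F(t)=\sum_{i\ge1}\rho^{-\lfloor it\rfloor}\quad(t\ge1),$$

$$t^*=\inf\{t\ge1:F(t)\le h\},\qquad c(\rho,C)=1/t^*. \tag{6}$$

The function $F$ is right-continuous and decreases strictly from $1/(\rho-1)$ to $0$. Hence $1<t^*<\infty$, with $F(t)>h$ for $t<t^*$ and $F(t)<h$ for $t>t^*$.

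Strict monotonicity makes $t^*$ continuous in $h$. Also, $F$ jumps at every rational $t>1$, because $\lfloor it\rfloor$ jumps when $it$ is an integer. It follows that $c(2,C)$ is a *devil's staircase*: as $C$ ranges over $(1,\infty)$, it rises continuously from 0 to 1 and takes each rational value on an interval.

For an integer $q\ge2$, we have $F(q)=1/(\rho^q-1)$, and $F(t)>\rho/(\rho^q-1)$ for $t<q$. Thus

$$c(\rho,C)=1/q\quad\text{whenever}\quad 1\le h(\rho^q-1)\le\rho. \tag{7}$$

**Theorem 3 (Worst-case ambiguity).** *Fix $C\ge1$ and $1<\rho<1+C$. Let $\Lambda(N_s)$ be the largest ambiguity of $N_s$ sources, of any length, that satisfy (5). As $N_s\to\infty$:*

*(a) $\limsup\Lambda(N_s)/N_s\le c(\rho,C)$.*

*(b) If $\rho\ge1+1/C$, and in particular if $\rho=2$ and $C>1$, then $\Lambda(N_s)/N_s\to c(\rho,C)$.*

*(c) Let $C=1$, and let $q$ be the least integer with $(2-\rho)\rho^q>1$. Then every limit point of $\Lambda(N_s)/N_s$ lies in $[1/q,\,1/(q-1)]$. If also $(2-\rho)\rho^q\le1+(\rho-1)^2$, then $\Lambda(N_s)/N_s\to1/q$.*

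**Proof.** (a) By Theorem 2, it suffices to bound $D$. Let $J=\{j_1<\dots<j_D\}$ attain $e_D$. For $j=j_a$,

$$k_j\le k_1+\sum_{i<j,\ i\notin J}k_i.$$

Substitute $k_i\le C\rho^{i-j}k_j$ and divide by $Ck_j$. Since $j_a\ge a$, we obtain

$$\sum_{b<a}\rho^{-(j_a-j_b)}\le h+\rho^{1-a}. \tag{8}$$

Fix $1<t<t^*$. Because $F(t)>h$, there is an $M$, independent of the profile, with

$$\sum_{i=1}^M\rho^{-\lfloor it\rfloor}>h+\rho^{-M}.$$

For each $a>M$, comparison with (8) yields some $i\le M$ such that $j_a-j_{a-i}>\lfloor it\rfloor$. The left side is an integer, so it exceeds $it$.

Start from $a=D$, replace $a$ by $a-i$, and repeat until $a\le M$. Adding the inequalities gives $N_s\ge t(D-M)$. Now let $N_s\to\infty$ and then $t\uparrow t^*$.

(b) The assumptions force $C>1$. Fix $t>t^*$. Slightly increasing $\rho$ and decreasing $C$ only strengthens (5). We may therefore assume that both are rational, while keeping $C>1$, $\rho\ge1+1/C$ and $F(t)<h$.

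Run the scan on $u_j=\rho^j$ with this $C$. Consider the set $J_0$ of indices $\lfloor at\rfloor\le N_s$ with $a\ge a_0$. Since $\lfloor at\rfloor-\lfloor(a-i)t\rfloor\ge\lfloor it\rfloor$, every $j\in J_0$ satisfies

$$\frac1{u_j}\sum_{i<j,\ i\notin J_0}u_i\ \ge\ \frac{1-\rho^{1-j}}{\rho-1}-F(t).$$

For a large enough constant $a_0$, the right side is at least $1/C$, so $J_0$ is covered. By Lemma 1(i), the scan accepts at least $N_s/t-O(1)$ indices.

Let $U_j$ be the value of $U$ when $j$ is reached. Initially $U_1=u_1$, and after a rejection at $j$,

$$U_{j+1}<(1+1/C)\,u_j\le u_{j+1}.$$

Hence $U_j\le u_j$ for all $j$. Define $k_1=u_1/C$ and, for $j\ge2$,

$$k_j=\begin{cases}U_j&\text{if $j$ is accepted,}\\ u_j&\text{if $j$ is rejected.}\end{cases}$$

Then $u_j/C\le k_j\le u_j$, which implies (5). Also $k_1<k_2$, and the sequence is non-decreasing because $k_j\le U_{j+1}\le k_{j+1}$.

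Consecutive accepted indices $p<p'$ with $p\ge2$ satisfy $k_{p'}=\sum_{p\le i<p'}k_i$. The accepted indices other than 1 thus form a chain, and $R\ge N_s/t-O(1)$.

Multiply the $k_j$ by a common denominator and then by $N_s2^{N_s}$. This preserves (5) and $R$, and gives an integer profile with

$$k_1\ge N_s2^{N_s},\qquad k_2\ge k_1+N_s,\qquad k_{N_s}=2^{O(N_s)}. \tag{9}$$

Theorem 1(a) gives $\Lambda(N_s)\ge N_s/t-O(1)$. Since $t>t^*$ was arbitrary, (b) follows.

(c) Choose a rational $\rho'>\rho$ with $(2-\rho')\rho'^{\,q}>1$. This inequality says that $\rho'^{\,q}<1+\rho'+\dots+\rho'^{\,q-1}$. For $k_j=\rho'^{\,j}$, the indices $1,1+q,1+2q,\dots$ therefore form a chain. Rescaling to obtain (9) and applying Theorem 1(a) gives $\Lambda(N_s)\ge N_s/q$.

For $C=1$ and any integer $l\ge1$,

$$h(\rho^l-1)=1+\frac{(2-\rho)\rho^l-1}{\rho-1}.$$

Note that $q\ge2$, since $(2-\rho)\rho<1$. Taking $l=q-1$ gives $F(q-1)\ge h$, so $c\le1/(q-1)$. Under the additional assumption, taking $l=q$ verifies (7), so $c=1/q$. Part (a) completes the proof. □

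### 3.2. Extension to the cost of the minimization

Relaxing the doubling also has a price when the ℓ₀-norm remains a contrast. The randomized exponential time hypothesis (ETH) asserts that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. We use two known facts.

- By sparsification [13] and the standard reduction from 3-SAT, this hypothesis excludes bounded-error algorithms running in time $2^{o(\nu)}$ for Subset Sum on $\nu$ positive integers of $O(\nu)$ bits.
- If $\nu$ elements receive independent uniform weights from $\{1,\dots,2\nu\}$, then any fixed non-empty family of subsets has a unique lightest member with probability at least $1/2$ [14].

**Theorem 4 (Quasi-polynomial lower bounds).** *Fix $C\ge1$ and $1<\rho<1+C$.*

*(a) For infinitely many $N_d$, there are sources satisfying (5) for which the ℓ₀-norm has $N_d^{\Omega(\log N_d)}$ global minimizers.*

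*(b) Under the randomized ETH, no algorithm running in time $N_d^{o(\log N_d)}$ finds the support of $\mathbf s_1$ with probability at least $2/3$ for all sources satisfying (5). This holds even if $\mathbf s_1$ is promised to be the unique global minimizer, the profile is given, and $\mathbf X$ has integer entries of $O(\log^3N_d)$ bits.*

**Proof.** The proof of Theorem 3 supplies profiles satisfying (5) and (9) with $R=\Omega(N_s)$. If $C>1$ and $\rho<1+1/C$, we first raise $\rho$ to $1+1/C$. With $N_d=k_{N_s}$, these profiles have $N_s=\Theta(\log N_d)$. Theorem 1(b) gives at least $(k_1/N_s)^{R-1}=2^{\Omega(N_s^2)}$ minimizers, which proves (a).

For (b), take a Subset Sum instance $z_1,\dots,z_\nu$ with target $z$, padded so that $\nu=r^2$ with $r\ge2$.

*Isolation.* Draw weights $\omega_i$ as above. For $l=0,\dots,2\nu^2$, form the instance with numbers $(2\nu^2+1)z_i+\omega_i$ and target $(2\nu^2+1)z+l$. Its solutions are the original solutions of weight $l$. If the original instance is solvable, one of these instances has a unique solution with probability at least $1/2$. We process each of them as follows, writing again $z_i$ and $z$ for its data.

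*Splitting.* Divide the numbers into $r$ groups of size $r$. Let $\tau_g=(r+1)^g$ for $1\le g<r$, let $\tau_r=-\sum_{g<r}\tau_g$, and let $B=r(z+\sum_iz_i)+1$. Form the set $\Xi$ of all values

$$B\tau_g+\sum_{i\in I}z_i-z\,\mathbf 1_{\{g=r\}},$$

where $I$ is a subset of group $g$. It has at most $r2^r$ elements.

Suppose that $r$ of them sum to zero, with $n_g$ taken from group $g$. The choice of $B$ forces $\sum_{g<r}(n_g-n_r)(r+1)^g=0$. Since $|n_g-n_r|\le r$, all the $n_g$ are equal, and so all equal one. Consequently, a zero-sum $r$-subset of $\Xi$ certifies a solution, and a unique solution gives exactly one such subset.

*Embedding.* Choose one of the profiles above with $R\ge r$ and $N_s=O(r)$. By (9), $k_1\ge r2^r$. Enlarge $\Xi$ to $m=k_1+r$ distinct points by adding positive integers too large to occur in a zero-sum $r$-subset. Let $\mathcal W$ consist of the evaluations on $\Xi$ of the polynomials in

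$$\operatorname{span}\{1,x,\dots,x^{r-2},x^r\}.$$

A non-zero polynomial in this space has at most $r$ roots. Because its coefficient of $x^{r-1}$ vanishes, it has $r$ roots in $\Xi$ exactly when it is proportional to $\prod_{\xi\in Z}(x-\xi)$ for a zero-sum $r$-subset $Z$.

Carry out the random construction of Lemma 2. Let the rows of $\mathbf X$ be the $r$ evaluated monomials and the free vectors. This takes time $2^{O(r)}$, and the entries have $O(r^3)$ bits. If $Z$ is unique, then with probability at least $9/10$ the matrix $\mathbf X$ meets all the promises, and the support of $\mathbf s_1$ reveals $Z$.

Run the supposed algorithm up to its time bound, and accept only if its answer yields a zero-sum $r$-subset. There are no false acceptances, and a solvable instance is accepted with probability at least $\frac12\cdot\frac9{10}\cdot\frac23$. Since $N_d=2^{\Theta(r)}$, a constant number of repetitions decides Subset Sum in time $2^{o(r^2)}=2^{o(\nu)}$. This contradicts the hypothesis. □

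Both exponents have the best possible order. Indeed, (5) implies $N_s=O(\log N_d)$, so Theorem 2 gives $L=N_d^{O(\log N_d)}$.

## 4. NUMERICAL EXAMPLE

A small case can be checked by hand. Take $N_d=15$. Let $\boldsymbol\delta_1,\dots,\boldsymbol\delta_4$ be unit impulses at the first four samples, and let $\mathbf b$ and $\mathbf b'$ be the indicators of the next three and the last eight samples. The sources

$$\boldsymbol\delta_1-\boldsymbol\delta_2,\quad \mathbf b,\quad \mathbf b+\boldsymbol\delta_2-\boldsymbol\delta_3,\quad \mathbf b',\quad \mathbf b+\mathbf b'+\boldsymbol\delta_3-\boldsymbol\delta_4$$

have profile $(2,3,5,8,13)$, with $R=3$. The global minimizers are the six differences $\boldsymbol\delta_i-\boldsymbol\delta_j$. Permuting the first four samples preserves the space of outputs, so any of the six could be the sparsest source.

For $k_1=100$, the tightest profile allowed in [2] is $100,201,402,804,\dots$. Using the ratio $1.9$ instead gives

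$$100,\ 190,\ 361,\ 686\ \mid\ 1304,\ 2478,\ 4709,\ 8948\ \mid\ 17002,$$

where the bars separate the runs. Here $R=D=3$. The worst-case ambiguity is exactly three, and Theorem 1 produces $\binom{102}{2}=5151$ equally valid answers.

For $\rho=2$, formula (6) gives the following exact fractions.

| Tolerance $C$ | 1.01 | 1.05 | 1.10 | 1.25 | 1.45 | 2 |
|---|---|---|---|---|---|---|
| $\lim\Lambda(N_s)/N_s$ | 1/7 | 1/5 | 1/4 | 1/3 | 2/5 | 1/2 |

All entries but $2/5$ follow from (7). For that one, $F$ jumps from $10/31$ to $9/31$ at $t=5/2$, and $h=9/29$ lies between these values.

For $C=1$, Theorem 3(c) gives the exact fractions $1/2$, $1/3$ and $1/4$ for $\rho$ in $[1.415,1.618]$, $[1.696,1.839]$ and $[1.854,1.927]$, respectively.

## 5. CONCLUSIONS

The doubling of sparsities in [2] admits no fixed multiplicative relaxation at a small worst-case cost. Any ratio below two, or any tolerance above one, allows an ambiguity proportional to the number of sources and quasi-polynomially many global minimizers. Under the randomized ETH, it also rules out polynomial-time extraction of a unique minimizer.

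For approximate doubling, we obtained the proportion exactly at every tolerance. For $\rho<1+1/C$, its exact value remains open outside the intervals of Theorem 3(c). All our results concern noiseless mixtures and the exact ℓ₀-norm.

## 6. REFERENCES

[1] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation*, Academic Press, 2010.

[2] L. T. Duarte, R. Suyama, R. Attux, J. M. T. Romano, and C. Jutten, "Blind extraction of sparse components based on ℓ₀-norm minimization," in *Proc. IEEE Statistical Signal Processing Workshop*, 2011.

[3] Y.-M. Batany, D. Donno, L. T. Duarte, H. Chauris, Y. Deville, et al., "A necessary and sufficient condition for the blind extraction of the sparsest source in convolutive mixtures," in *Proc. EUSIPCO*, 2016, pp. 1628–1632.

[4] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," arXiv:1808.08765, 2018.

[5] T. F. Coleman and A. Pothen, "The null space problem I. Complexity," *SIAM J. Algebraic Discrete Methods*, vol. 7, 1986.

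[6] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[7] D. R. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, vol. 43, 1996.

[8] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, "Improved decoding of folded Reed–Solomon and multiplicity codes," in *Proc. FOCS*, 2018.

[9] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[10] J. Erickson, "New lower bounds for convex hull problems in odd dimensions," *SIAM J. Comput.*, vol. 28, 1999.

[11] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.

[12] M. Laurent and A. Nogueira, "Rotation number of contracted rotations," *J. Modern Dynamics*, vol. 12, 2018.

[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *J. Comput. Syst. Sci.*, vol. 63, 2001.

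[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.
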